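# Nearest neighbor classification of Gaussian processes: rough coefficients, singular pairs and a phase transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baíllo and Cuevas (2008) proved that the $k$-nearest neighbors ($k$-NN) rule is consistent in the supremum norm for two Gaussian processes with triangular covariances, provided that all coefficients are twice continuously differentiable and two Wronskians coincide.

First, we remove the differentiability. The rule is consistent whenever the centered processes are equivalent (with one bounded variation condition if the initial value is deterministic). The means are arbitrary continuous functions, so the populations may be mutually singular. The proof rests on a necessary and sufficient condition for consistency, valid for equivalent Gaussian populations in any Banach norm with regular small ball probabilities.

Second, we find the limiting error when the Wronskians differ, apart from a critical case. For a Brownian motion $W$ against $\theta W$, where the Bayes error is zero, there is a constant $\theta^*\in(1,\infty)$ such that the rule is inconsistent for $1<\theta<\theta^*$ and consistent for $\theta>\theta^*$.

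*Key words and phrases.* Supervised classification, functional data, nearest neighbors, Gauss–Markov processes, small ball probabilities.

*AMS subject classification.* Primary 62H30; secondary 60G15, 62G20.

## 1. Introduction

### 1.1 Some background on the functional $k$-NN rule

Let $X$ take values in a separable Banach space $(\mathcal F,\|\cdot\|)$ and let $Y\in\{0,1\}$ be its label. Write $p=P\{Y=0\}\in(0,1)$, $\mu_i$ for the law of $X$ given $Y=i$, and $\eta(x)=E(Y|X=x)$. Given $n$ independent copies of $(X,Y)$, let $\eta_n(x)$ be the average label of the $k$ observations closest to $x$, with ties broken in any way. The $k$-NN rule is $g_n=1_{\{\eta_n>1/2\}}$. We always assume $k\to\infty$ and $k/n\to0$. The rule is *consistent* if its conditional error $L_n$ satisfies $EL_n\to L^*$, where $L^*$ is the Bayes error.

In finite dimension consistency always holds (Stone 1977). In infinite dimension it holds if $\eta$ satisfies the Besicovitch differentiation condition (Cérou and Guyader 2006). That condition must be required almost everywhere, since its version in probability is not sufficient (Pestov 2025). Gaussianity does not guarantee it (Preiss, Riss and Tišer 2021). Indeed, a Gaussian measure on a Hilbert space differentiates all bounded functions exactly when its covariance has boundedly many eigenvalues in each dyadic interval (Wang et al. 2026). This excludes Brownian motion.

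For processes of Brownian type, the closest earlier result is Theorem 2 of Baíllo and Cuevas (2008); see also Baíllo, Cuevas and Cuesta-Albertos (2011). It concerns Gaussian populations on a compact interval, which we take to be $[0,1]$, with means $m_i$ and *triangular* covariances
$$\Gamma_i(s,t)=u_i(\min(s,t))\,v_i(\max(s,t)).$$
It assumes that $m_i,u_i,v_i\in C^2$, that the initial conditions are compatible, and that the Wronskians $\sigma_i^2=v_iu_i'-u_iv_i'$ are positive and equal. The populations are then equivalent (Varberg 1961). An integration by parts shows that $\eta$ is continuous, and consistency follows.

### 1.2 Aims and organization of the paper

The continuity argument is not available for rough coefficients, where the likelihood ratio contains an Itô integral. Nor does it apply to singular populations with the same support, which are the source of "near perfect" functional classification (Berrendero, Cuevas and Torrecilla 2018). We study the ratio of the masses of small balls directly.

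In Section 2, Theorem 1 shows that the $k$-NN vote estimates the true log-odds plus a bias. The bias is a trace that does not involve the means. Theorem 2 shows that it vanishes for triangular covariances in the supremum norm, with no differentiability. This contains the theorem of Baíllo and Cuevas.

Section 3 concerns the two structural assumptions of Theorem 2. Theorem 3 drops the equality of the Wronskians and gives the phase transition. Theorem 4 shows that equivalence is not sufficient if only one covariance is triangular. The preference of nearest neighbors for the less variable population is known in high dimension with fixed sample size (Hall, Marron and Neeman 2005; Chan and Hall 2009). Here it appears for fixed populations as $n\to\infty$.

## 2. On the consistency of the $k$-NN rule for Gaussian populations

### 2.1 Gaussian measures conditioned on a ball

Let $\gamma\ne\delta_0$ be a centered Gaussian measure on $\mathcal F$, with Cameron–Martin space $(H,|\cdot|)$ and support $S=\overline H$. For $g\in H$, let $\hat g$ be the associated measurable linear functional. The $g$ with $\hat g\in\mathcal F^*$ are dense in $H$. In this subsection $X$ has law $\gamma$. The letters $c,C$ denote positive constants independent of $r$ and $n$.

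Let $\nabla$ be the gradient along $H$, and put $\|G\|_{1,2}^2=EG^2+E|\nabla G|^2$. We use the identity $E\langle\nabla G,g\rangle=E(G\hat g)$ and the following standard consequences of the Hermite expansion (see Bogachev 1998 for the Gaussian background):
$$\operatorname{Cov}(F,G)=\int_0^1E\langle\nabla F(X),\nabla G(X_s)\rangle\,ds,\tag{1}$$
$$|E\nabla G|^2\le \operatorname{Var}G\le\tfrac12\big(E|\nabla G|^2+|E\nabla G|^2\big)\le E|\nabla G|^2,\tag{2}$$
$$|E\langle\nabla G,V\rangle|^2\le EG^2\cdot E\big(|V|^2+\|\nabla V\|_{HS}^2\big).\tag{3}$$
Here $X_s=sX+\sqrt{1-s^2}X'$ with $X'$ an independent copy of $X$, the field $V$ is $H$-valued, and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.

For $x\in S$, let $\gamma_{x,r}$ be $\gamma$ conditioned on the closed ball $B(x,r)$, with expectation $E_{x,r}$. Define
$$\Phi(x,r)=-\log\gamma(B(x,r)),\qquad \varphi(r)=\Phi(0,r),\qquad \bar\Phi(\beta,r)=E\Phi(\beta X,r),$$
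$$J(x,r)=\min\{|g|:g\in H,\ \|x-g\|\le r\}.$$
We will need the following assumption.

**(R) Regular small balls:** for some $a>1$ and all small $r$, $\;2\varphi(ar)\le\varphi(r)\le C\varphi(2r)$.

The next lemma collects basic estimates. The bound on $\bar\Phi$ follows Dereich and Lifshits (2005), and part (c) uses the covering argument of Kuelbs and Li (1993).

**Lemma 1.**

**a)** *$\Phi$ is continuous and jointly convex on $S\times(0,\infty)$, even in $x$ and smooth along $H$. The gradient $b=\nabla\Phi$ is the barycenter of $\gamma_{x,r}$. The Hessian $K=\nabla b$ satisfies $\langle Kg,g\rangle=|g|^2-\operatorname{Var}_{x,r}\hat g$. Moreover,*
$$\|b-x\|\le r,\qquad 0\le K\le I,\qquad J^2\le|b|^2\le2\Phi.$$

**b)** *For $\beta>0$ and $y\in S$, the variable $\Phi(\beta X+y,r)$ has all moments, and*
$$\varphi(r)\le\bar\Phi(\beta,r)\le\varphi(r/2)+\beta^2\big[\varphi(r/(2\beta))+1\big],$$
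$$\beta^2E\operatorname{tr}K(\beta X+y,r)\le E\Phi(2\beta X+y,r).$$

**c)** *Under (R), $P\{J(X,r)^2\ge c\varphi(r)\}\to1$ as $r\to0$.*

**Proof:** **a)** Convexity follows from the log-concavity of $\gamma$. Continuity then follows from $\Phi(x,r+\|x-y\|)\le\Phi(y,r)$. The Cameron–Martin formula gives
$$\Phi(x+g,r)=\Phi(x,r)+\tfrac12|g|^2-\log E_{x,r}e^{-\hat g},$$
which identifies $b$ and $K$. Convexity gives $K\ge0$, and the barycenter lies in the ball. Since $K\le I$, we have $0\le\Phi(x-b,r)\le\Phi(x,r)-|b|^2/2$.

**b)** The lower bound is Anderson's inequality. The shift inequality $\gamma(B(g,r))\ge e^{-|g|^2/2-\varphi(r)}$ yields
$$\Phi(x,r+r')\le\varphi(r)+\tfrac12J(x,r')^2.\tag{4}$$
The function $J(\cdot,r)$ is 1-Lipschitz along $H$ and vanishes with probability $e^{-\varphi(r)}$. By Gaussian concentration it has all moments, $(EJ)^2\le2\varphi(r)$ and $\operatorname{Var}J\le1$. Since $J(\beta x,r)=\beta J(x,r/\beta)$ and $J(x+y,2r)\le J(x,r)+J(y,r)$, the moment statements follow.

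For a finite rank orthogonal projection $\Pi$ in $H$, integration by parts and convexity give
$$\beta^2E\operatorname{tr}(\Pi K)=E\langle b,\beta\Pi X\rangle\le E\Phi(\beta(X+\Pi X)+y,r).$$
Now $2X$ has the law of $X+\Pi X+\sqrt3(I-\Pi)X'$. Apply Jensen's inequality and let $\Pi\uparrow I$.

**c)** Take a maximal set of points $g_j$ with $|g_j|\le M$ and $\|g_i-g_j\|>r$ for $i\ne j$. The balls $B(4ag_j,2ar)$ are disjoint, and each has mass at least $e^{-8a^2M^2-\varphi(2ar)}$. The balls $B(g_j,2r)$ cover $\{J(\cdot,r)\le M\}$, and each has mass at most $e^{-\varphi(2r)}$. Hence
$$P\{J(X,r)\le M\}\le e^{8a^2M^2-\varphi(2r)/2}.$$
Take $M^2=c\varphi(r)$ with $c$ small. $\Box$

Let $Z_r$ be a random neighbor of $X$: given $X$, its law is $\gamma_{X,r}$. The trace class operator
$$\Delta_r=EK(X,r)-E[b(X,r)\otimes b(X,r)]$$
measures the variance lost in passing from $X$ to $Z_r$, since $\langle\Delta_rg,g\rangle=|g|^2-E\hat g(Z_r)^2$. As $b$ is odd, (2) gives $E\langle b,g\rangle^2\le E\langle Kg,g\rangle\le|g|^2$. Therefore
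$$0\le\Delta_r\le EK\le I,\qquad\langle\Delta_rg,g\rangle\to0,\qquad E\big(\langle b,g\rangle-\hat g(X)\big)^2\to0\tag{5}$$
as $r\to0$. The two limits are clear when $\hat g$ is continuous, and they extend to all $g\in H$ by density.

Call $F$ *quadratic* if $F=EF+\hat g+\frac12\sum_j a_j(\hat e_j^2-1)$, where $(e_j)$ is an orthonormal basis of $H$ and $A=\sum a_je_j\otimes e_j$ is Hilbert–Schmidt. Then $\nabla F(z)=g+Az$, where $Az=\sum a_j\hat e_j(z)e_j$. Termwise integration gives, whenever $\operatorname{tr}K<\infty$,
$$E_{x,r}F=EF+\langle g,b\rangle+\tfrac12\langle Ab,b\rangle-\tfrac12\operatorname{tr}(AK).\tag{6}$$
Consequently
$$EF(Z_r)-EF(X)=-\tfrac12\operatorname{tr}(A\Delta_r).\tag{7}$$

### 2.2 A general criterion

Let $\mu_0,\mu_1$ be Gaussian, with means $m_0,m_1$ and centered versions $\gamma,\gamma_1$. Suppose that $\gamma$ and $\gamma_1$ are equivalent. By the Feldman–Hájek theorem, $\ell=\log(d\gamma_1/d\gamma)$ is quadratic and $\nabla\ell(z)=Tz$, where $T$ is Hilbert–Schmidt and $I-T\ge cI$. Define the *bias*
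$$\kappa(r)=E\ell(Z_r)-\int\ell\,d\gamma=-\tfrac12\operatorname{tr}(T\Delta_r).$$
Let $\rho_n(x)$ be the radius with $\mu_0(B(x,\rho_n(x)))=k/n$, and put
$$\pi(y)=\frac{(1-p)e^y}{p+(1-p)e^y}.$$

**Theorem 1.** *Assume that $\gamma$ and $\gamma_1$ are equivalent and that $\gamma$ satisfies (R). Put $m=m_1-m_0$.*

**a)** *Let $m\in H$ and $\lambda=\log(d\mu_1/d\mu_0)$, so that $\eta=\pi(\lambda)$. Then*
$$\eta_n(X)-\pi\big(\lambda(X)+\kappa(\rho_n(X))\big)\to0\quad\text{in probability.}$$
*The $k$-NN rule is consistent for every $p\in(0,1)$ if and only if $\kappa(\rho_n(X))\to0$ in probability.*

**b)** *Let $m\notin H$. If $\kappa(r)$ stays bounded as $r\to0$, then $EL_n\to0$.*

*In particular, if $\kappa(r)\to0$ the rule is consistent whatever the means are.*

**Proof:** We may take $m_0=0$. If $m\notin S$, the supports are at positive distance and (b) is immediate. So let $m\in S$. Until Step 5 the new observation $X$ has law $\mu_0=\gamma$. Put
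$$R_r(x)=\log\frac{\mu_1(B(x,r))}{\mu_0(B(x,r))}.$$

*Step 1: fixed radius, $m\in H$.* Here $\lambda=\ell+\hat h+\text{const}$, with $h=(I-T)m$. For $s\in[0,1]$, the probability measure proportional to $e^{s\lambda}\gamma$ is Gaussian, with covariance $(I-sT)^{-1}\le CI$ relative to $H$. Condition it on $B(x,r)$. Denote the resulting expectation, variance and barycenter by $E_s$, $\operatorname{Var}_s$ and $b_s$, so that $b_0=b$.

In an eigenbasis of $T$, the finite-dimensional marginals of this conditioned measure are Gaussian densities multiplied by log-concave functions. The inequality of Brascamp and Lieb (1976) therefore gives $\operatorname{Var}_sF\le CE_s|\nabla F|^2$ for polynomials in finitely many coordinates. By approximation it holds for all quadratic $F$. Applying it also to linear functionals, we get, for $\nabla F(z)=g+Az$,
$$\operatorname{Var}_sF\le C\big(|g|^2+\|A\|_{HS}^2+|Ab_s|^2\big).$$
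Since $\partial_s\langle b_s,g\rangle=\operatorname{Cov}_s(\hat g,\lambda)$,
$$|\partial_sb_s|\le C(\operatorname{Var}_s\lambda)^{1/2}\le C(1+|Tb|+|b_s-b|).$$
Gronwall's lemma gives $|b_s-b|\le C(1+|Tb|)$. Hence, uniformly in $x\in S$, $r$ and $s$,
$$\operatorname{Var}_sF\le C\big\{|g|^2+|Ab|^2+\|A\|_{HS}^2(1+|Tb|^2)\big\}.\tag{8}$$

Let $\mathcal V=\int_0^1\operatorname{Var}_s\lambda\,ds$. Apply Taylor's formula to $s\mapsto\log E_{x,r}e^{s\lambda}$, and note that the Cameron–Martin formula gives $\nabla R_r=h+b-(I-T)b_1$. We obtain
$$0\le R_r-E_{x,r}\lambda\le\mathcal V,\qquad|\nabla R_r-h-Tb|^2\le C\mathcal V.\tag{9}$$

Now take $x=X$. Since $E|Ab|^2\le\|A\|_{HS}^2$, (8) gives $E\operatorname{Var}_sF\le CE|\nabla F|^2$. If $F$ is a quadratic polynomial in finitely many continuous functionals, then $E\operatorname{Var}_sF=O(r^2)$. Such polynomials approximate $\lambda$ in $\|\cdot\|_{1,2}$. Therefore $\sup_sE\operatorname{Var}_s\lambda\to0$, and so $E\mathcal V\to0$.

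By (5) and dominated convergence in an eigenbasis of $T$, we have $E|Tb-TX|^2\to0$. Thus (9) shows that $E|\nabla R_r-\nabla\lambda|^2\to0$. By (7) and (9), $E(R_r-\lambda)=\kappa(r)+o(1)$. Using (2) we conclude that
$$\|R_r-\lambda-\kappa(r)\|_{1,2}\to0.\tag{10}$$

*Step 2: fixed radius, $m\in S\setminus H$.* We omit $r$ from $\Phi$ and $b$. Put
$$D(x)=\Phi(x-m)-\Phi(x),\qquad w=\nabla D=b(x-m)-b(x),\qquad d_r=ED(X).$$
Let $x^*\in S^*$ be a subgradient of $\Phi$ at $x$. It agrees with $\langle b(x),\cdot\rangle$ on $H$. As in the usual co-coercivity argument of convex analysis,
$$\Phi(x)-x^*(m)-\langle b(x),w\rangle\le\Phi(x-m-w)\le\Phi(x-m)-\langle b(x-m),w\rangle+\tfrac12|w|^2.$$
Hence $D(x)\ge|w(x)|^2/2-x^*(m)$. Since $-x^*$ is a subgradient at $-x$, the last term cancels when we add the inequalities for $x$ and $-x$. Thus $E|w|^2\le2d_r$.

Also $\|w+m\|\le2r$, so $|w|\ge J(m,2r)$. This tends to infinity because $m\notin H$. Therefore $d_r\to\infty$.

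Approximate $T$ in operator norm by finite rank operators built from continuous functionals. As $\|w\|$ is bounded, this gives $|Tw|\le C_\epsilon+\epsilon|w|$ for every $\epsilon>0$. Hence $E|Tw|^2=o(d_r)$.

Write $R_r(x)=R_r^0(x-m)-D(x)$, where $R_r^0$ is the log-ratio for the centered pair. Apply (8) and (9) to that pair at the point $X-m$. Both $\mathcal V$ and $|\nabla R_r^0|^2$ are at most $C(1+|Tb(X)|^2+|Tw|^2)$, which has mean $o(d_r)$. By (6), the mean of $E_{X-m,r}\ell-E_{X,r}\ell$ is
$$E\langle Tb(X),w\rangle+\tfrac12E\langle Tw,w\rangle-\tfrac12\operatorname{tr}(T\,E\nabla w).$$
This is $o(d_r)$ by the Cauchy–Schwarz inequality, because $\|E\nabla w\|_{HS}^2\le E|w|^2$ by (2). Using (2) again,
$$\|R_r-\kappa(r)+d_r\|_{1,2}=o(d_r).\tag{11}$$

*Step 3: random radius.* The radius used by the rule depends on $X$. We handle this with an integration by parts of Malliavin type.

Put $\omega=\log(n/k)$ and $\bar\Phi(r)=\bar\Phi(1,r)$. Define $r_n$ and $\rho(u)$ by
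$$\bar\Phi(r_n)=\omega,\qquad\Phi(X,\rho(u))=\omega+u,$$
so that $\rho(0)=\rho_n(X)$. By Lemma 1(b) and (R), $\bar\Phi(\theta r_n)\asymp\varphi(r_n)\asymp\omega$ for each fixed $\theta>0$. Also $\bar\Phi(a'r)\le\bar\Phi(r)/2$ for some $a'>1$ and all small $r$.

We have $\operatorname{Var}\Phi(X,r)\le E|b|^2\le2\bar\Phi(r)$. So, with probability tending to one, $\Phi(X,r)/\bar\Phi(r)\in[0.9,1.1]$ at the three radii $r_n/4$, $2r_n$ and $2a'r_n$. By convexity in $r$ and Lemma 1(c), with probability tending to one the following hold on all of $[r_n/2,2r_n]$, with right derivatives:
$$-\partial_r\Phi(X,r)\asymp\omega/r_n,\qquad-\bar\Phi'(r)\asymp\omega/r_n,\qquad|b(X,r)|^2\ge J(X,2r_n)^2\ge c\omega.\tag{12}$$
Fix $U,\epsilon>0$. Since $\Phi(X,r_n)=\omega+O_P(\sqrt\omega)$, there is an $M$ with the following property. For large $n$, with probability at least $1-\epsilon$, (12) holds and all $\rho(u)$ with $|u|\le U$ lie in
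$$I_n=\big[r_n(1-M/\sqrt\omega),\ r_n(1+M/\sqrt\omega)\big].$$

Let $G_r(x)\in[0,1]$ be jointly measurable, with $\|G_r\|_{1,2}\to0$ as $r\to0$. Put $\chi_r=\arctan(\Phi(\cdot,r)-\omega)$. On the event just described, a change of variables and (12) give
$$\int_{-U}^UG_{\rho(u)}(X)\,du\le\frac{C_U}{r_n}\int_{I_n}\frac{G_r|b|^2}{1+(\Phi-\omega)^2}\,dr.$$
The integrand on the right is nonnegative and equals $\langle\nabla(G_r\chi_r),b\rangle-\chi_r\langle\nabla G_r,b\rangle$. Lemma 1 gives $E|b|^2+E\|K\|_{HS}^2\le C\omega$ on $I_n$. By (3), the integrand has mean at most $C\sqrt\omega\,\|G_r\|_{1,2}$. Since $I_n$ has length $2Mr_n/\sqrt\omega$ and $\epsilon$ is arbitrary,
$$\int_{-U}^UG_{\rho(u)}(X)\,du\to0\quad\text{in probability.}\tag{13}$$

Next we show that $\kappa$ varies slowly. Let $r<r'\to0$, with $\bar\Phi(r)-\bar\Phi(r')$ bounded. The density of $\gamma_{X,r}$ with respect to $\gamma_{X,r'}$ is at most $e^{\Phi(X,r)-\Phi(X,r')}=O_P(1)$. By Step 1 for the centered pair, $\operatorname{Var}_{X,r'}\ell\to0$ in probability. Hence $E_{X,r}\ell-E_{X,r'}\ell\to0$ in probability. But $E_{X,r}\ell=\ell(X)+\kappa(r)+o_P(1)$ by (9) and (10), and likewise for $r'$. So $\kappa(r)-\kappa(r')\to0$.

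By (12), $|\bar\Phi(\rho(u))-\bar\Phi(\rho(0))|\le CU$ for $|u|\le U$, with probability tending to one. Therefore $\sup_{|u|\le U}|\kappa(\rho(u))-\kappa(\rho(0))|\to0$ in probability.

In case (a), put $\Theta_n=\lambda(X)+\kappa(\rho_n(X))$, and apply (13) to $G_r=\min(1,|R_r-\lambda-\kappa(r)|)$. The function
$$u\mapsto R_{\rho(u)}(X)-u=\omega+\log\mu_1(B(X,\rho(u)))$$
is nonincreasing. As $U$ is arbitrary, convergence in measure in $u$ becomes locally uniform:
$$\sup_{|u|\le U}|R_{\rho(u)}(X)-\Theta_n|\to0\quad\text{in probability.}$$
In case (b), use $G_r=\min(1,|R_r-\kappa(r)+d_r|/d_r)$. The same argument gives $\sup_{|u|\le U}R_{\rho(u)}(X)\to-\infty$ in probability, and we put $\Theta_n=-\infty$.

*Step 4: counting the neighbors.* Given $X$, the numbers of training points in $B(X,\rho(u))$ with labels 0 and 1 are binomial. Their means are $kpe^{-u}$ and $k(1-p)e^{R_{\rho(u)}(X)-u}$. Let
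$$u^*=\log\big(p+(1-p)e^{\Theta_n}\big)\ge\log p,$$
so that $1-\pi(\Theta_n)=pe^{-u^*}$. Fix a large $U$ and a small $\epsilon$.

On $\{u^*\le U\}$ take $u=u^*+\epsilon$. By Chebyshev's inequality the ball contains $k(e^{-\epsilon}+o_P(1))$ points, of which $k(pe^{-u^*-\epsilon}+o_P(1))$ have label 0. Outside an event of vanishing probability, all of them are among the $k$ nearest. Hence $|\eta_n(X)-\pi(\Theta_n)|\le\epsilon+o_P(1)$.

On $\{u^*>U\}$ take $u=U-1$. Outside an event of vanishing probability the ball contains more than $k$ points, and only $k(pe^{1-U}+o_P(1))$ of them have label 0. So both $1-\eta_n(X)$ and $1-\pi(\Theta_n)$ are at most $e^{1-U}+o_P(1)$.

This proves that $\eta_n(X)-\pi(\Theta_n)\to0$ in probability.

*Step 5: conclusion.* In case (a), the populations are equivalent, so the same convergence holds when $X$ has law $\mu_1$. Recall that
$$EL_n-L^*=E\big[\,|2\eta(X)-1|\,1_{\{g_n(X)\ne g^*(X)\}}\big]\le2E|\eta_n(X)-\eta(X)|,$$
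where $g^*=1_{\{\eta>1/2\}}$. This gives the sufficiency of the criterion.

Conversely, put $y=\log(p/(1-p))$. Consistency forces
$$P\{\lambda(X)<y,\ \Theta_n>y+\epsilon\}+P\{\lambda(X)>y,\ \Theta_n<y-\epsilon\}\to0$$
under $\mu_0$. Neither $\lambda$ nor $\Theta_n$ depends on $p$. Letting $y$ run through a finite grid of mesh $\epsilon$ in a large interval, we get $\Theta_n-\lambda(X)\to0$ in probability.

In case (b), Step 4 shows that the error on population 0 tends to zero. It remains to check the hypotheses with the populations interchanged. The covariances are comparable, so Anderson's inequality puts the small ball function of $\gamma_1$ between $\varphi(Cr)$ and $\varphi(r/C)$. Hence $\gamma_1$ satisfies (R). Applying (10) to the centered pair in both orders shows that the new bias is $-\kappa(r)+o(1)$, which is bounded. $\Box$

### 2.3 Triangular covariances without differentiability

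**Theorem 2.** *Let $\mathcal F=(C[0,1],\|\cdot\|_\infty)$. Let $\mu_0,\mu_1$ be Gaussian, with arbitrary continuous means and triangular covariances. Assume that*

1. *$u_i\ge0$ and $v_i>0$ are continuous, and $u_0/v_0$ is not constant;*
2. *the centered versions of $\mu_0$ and $\mu_1$ are equivalent;*
3. *either $u_0(0)>0$, or $v_1/v_0$ has bounded variation.*

*Then $\kappa(r)\to0$, and the $k$-NN rule is consistent.*

**Proof:** Put $q=u_0/v_0$ and $M_t(x)=x(t)/v_0(t)$. The Cauchy–Schwarz inequality for $\Gamma_0$ shows that $q$ is nondecreasing. Under $\gamma$, $M$ has the law of $W\circ q$, where $W$ is a Brownian motion. The classical Brownian estimate gives $\varphi(r)\asymp r^{-2}$, so (R) holds.

Let $\nu=q(0)\delta_0+dq$. We identify $g\in L^2(\nu)$ with the element $t\mapsto v_0(t)\int_{[0,t]}g\,d\nu$ of $H$. The functional associated with $1_{[0,t]}$ is then $M_t$.

*Step 1: $K(x,r)$ maps the set $\{g:0\le g\le1\}$ into itself.* We use a monotone likelihood ratio argument in the spirit of Efron (1965).

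Take a finite grid containing 0 and 1, and impose the constraint defining $B(x,r)$ only at its points. We obtain a Gaussian random walk $\xi_0,\dots,\xi_N$, with steps $\zeta_0=\xi_0$ and $\zeta_j=\xi_j-\xi_{j-1}$, conditioned on each $\xi_j$ lying in an interval. Steps of variance zero may be deleted, after intersecting the corresponding intervals.

The conditioned walk is a Markov chain. Given $\xi_j=z$, the next step $\zeta_{j+1}$ has density proportional to $n_{j+1}(y)F(z+y)$. For $j\ge1$, the previous step $\zeta_j$ has density proportional to $n_j(y)\tilde F(z-y)$. Here the $n_j$ are normal densities, and $F,\tilde F$ are log-concave by Prékopa's theorem.

For a log-concave $F$ and $z'>z$, the ratio $F(z'+y)/F(z+y)$ is nonincreasing in $y$. Apply this to $F$, $\tilde F$ and $n_{j+1}$. As $z$ increases, $\zeta_{j+1}$ decreases stochastically, while $\zeta_j$ and $\xi_{j+1}$ increase stochastically.

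By iteration, $E(\zeta_i|\xi_i)$ and $E(\xi_N|\xi_i)$ are nondecreasing functions of $\xi_i$, and $E(\zeta_j|\xi_i)$ is nonincreasing for $j>i$. Past and future are independent given $\xi_i$. Chebyshev's association inequality thus gives
$$\operatorname{Cov}(\zeta_i,\zeta_j)\le0\quad(i\ne j),\qquad\operatorname{Cov}(\zeta_i,\xi_N)\ge0.$$

Sum these inequalities over blocks of steps and refine the grid. The conditioning events decrease to $B(x,r)$, which has positive mass, so the covariances converge. Let $A,A'$ be disjoint sets, each of the form $\{0\}$ or $(s,t]$. Lemma 1(a) yields
$$\langle K1_A,1_{A'}\rangle\ge0,\qquad\langle K1_A,1_A\rangle\ge0,\qquad\langle K1,1_A\rangle\le\nu(A).$$
Thus $K$ preserves positivity and $K1\le1$, as claimed.

*Step 2: the loss of variance.* By (1),
$$E(b\otimes b)=\int_0^1E[K(X,r)K(X_s,r)]\,ds.$$
So both operators in the definition of $\Delta_r$ have the property of Step 1. Hence $\Delta_rg$ takes values in $[-1,1]$ whenever $0\le g\le1$. Put
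$$Q_r(t)=\langle\Delta_r1_{[0,t]},1_{[0,t]}\rangle=q(t)-EM_t(Z_r)^2.$$
For $s<t$,
$$|Q_r(t)-Q_r(s)|=\big|\langle\Delta_r(1_{[0,s]}+1_{[0,t]}),1_{(s,t]}\rangle\big|\le2(q(t)-q(s)).$$
Therefore $\dot Q_r=dQ_r/dq$ exists and is bounded by 2. By (5), $0\le Q_r\le q$ and $Q_r\to0$ pointwise. It follows that $\dot Q_r\to0$ in the weak-star topology of $L^\infty(dq)$.

*Step 3: the likelihood ratio.* The function $f=v_1/v_0$ has bounded variation in all cases. Indeed, if $u_0(0)>0$, then $u_1(0)>0$ by equivalence. The function $u_1(0)v_1=\Gamma_1(0,\cdot)$ lies in the common Cameron–Martin space $H$, so $f$ is an indefinite integral with respect to $\nu$.

Under $\gamma_1$ the process $M/f$ is a continuous martingale. Hence the finite variation part of $M$ is $\int M\,d\log f$. On the other hand, martingale representation and Girsanov's theorem give
$$\ell=c_1+c_2M_0^2+\int\vartheta\,dM-\frac12\int\vartheta^2dq.$$
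Here $c_1,c_2\in\mathbb R$, the process $\vartheta$ is predictable, $\int\vartheta^2dq<\infty$ a.s., and that same finite variation part equals $\int\vartheta\,dq$.

We have $M_t\ne0$ a.s. whenever $q(t)>0$. By Fubini's theorem, $d\log f=\alpha\,dq$ on $\{q>0\}$ for a deterministic $\alpha\in L^1(dq)$, and $\vartheta=\alpha M$. Fernique's theorem gives $\int\alpha^2q\,dq=E\int\vartheta^2dq<\infty$.

We claim that
$$\kappa(r)=-c_2Q_r(0)-\frac12\int\alpha\,\dot Q_r\,dq+\frac12\int\alpha^2Q_r\,dq.\tag{14}$$
Only the middle term, the mean of $\int\alpha M\,dM$ at $Z_r$, needs justification. The law of $Z_r$ is absolutely continuous with respect to $\gamma$. For a step function $\alpha$, the formula therefore follows from
$$2\int_s^tM\,dM=M_t^2-M_s^2-q(t)+q(s).$$
In general, approximate $\alpha$ by step functions in $L^1(dq)\cap L^2(q\,dq)$. The stochastic integrals are quadratic and converge in $L^2(\gamma)$. By (7), their means at $Z_r$ converge too. This proves (14).

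By Step 2 and dominated convergence, all three terms in (14) tend to zero. Theorem 1 completes the proof. $\Box$

**Remark 1 (Comparison with the smooth case).** The assumptions of Baíllo and Cuevas (2008, Th. 2) imply conditions 1–3, the second by Varberg (1961, Th. 1). To see the gain, let population $i$ be the law of $m_i+\xi_i$, where
$$d\xi_i=\alpha_i(t)\xi_i\,dt+dW,\qquad\xi_i(0)=0.$$
The earlier theorem needs $\alpha_i\in C^1$ and $m_i\in C^2$. Theorem 2 covers all $\alpha_i\in L^2[0,1]$ and all continuous $m_i$. When $m_1-m_0\notin H$, the error tends to zero.

**Remark 2 (On other norms and processes).** Condition (R) holds whenever $\varphi(r)\asymp r^{-a_1}(\log(1/r))^{a_2}$ with $a_1>0$. This includes fractional Brownian motion in the supremum and $L^p$ norms (Li and Shao 2001). By (5), $\kappa(r)\to0$ if $T$ is trace class. That observation would not prove Theorem 2. In Remark 1 with $\alpha_0=0$, the kernel of $T$ is $\alpha_1(s\vee t)-\int_{s\vee t}^1\alpha_1^2$, and such operators need not be trace class (Aleksandrov et al. 2002, Section 6).

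## 3. Some results on the limits of the $k$-NN rule

### 3.1 Different Wronskians

Let $W,W'$ be independent Brownian motions. We use the following theorem of Lv (2019, Th. 2.1), stated after Brownian scaling. For $\beta=1$, the existence of the small ball constant is due to Dereich and Lifshits (2005).

*There is a finite, positive, even, convex function $\Lambda$ on $\mathbb R$ with the following property. Let $l>0$, $0<\delta<w$ and $D_t=y+W'_t-\beta W_t$. As $r\to0$, both*
$$-r^2\log\sup_yP\Big\{\max_{t\le l}|D_t|\le wr\,\Big|\,W\Big\}$$
*and*
$$-r^2\log\inf_{|y|\le\delta r}P\Big\{\max_{t\le l}|D_t|\le wr,\ |D_l|\le\delta r\,\Big|\,W\Big\}$$
*converge in $L^1$ to $l\Lambda(\beta)/w^2$.*

In particular, $r^2\bar\Phi(\beta,r)\to\Lambda(\beta)$ for Wiener measure on $C[0,1]$. The behavior of the classifier is governed by
$$\psi(\beta)=\Lambda(\beta)/\beta^2.$$
The main point is that $\psi$ does not attain its minimum at 1.

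**Lemma 2.** *The function $\psi$ is convex on $(0,\infty)$. There is $\theta^*\in(1,\infty)$ such that $\psi<\psi(1)$ on $(1,\theta^*)$ and $\psi>\psi(1)$ outside $[1,\theta^*]$.*

**Proof:** Let $\gamma$ be Wiener measure. Since $\psi(\beta)=\lim r^2\bar\Phi(\beta,\beta r)$, convexity follows from Lemma 1(a). Also $\Phi(\beta x,\beta r)\ge\beta^2J(x,r)^2/2$, so $\psi(\beta)\ge c\beta^2$ by Lemma 1(c). It remains to find $\beta>1$ with $\psi(\beta)<\psi(1)$.

We work with the polygonal interpolation $X$ of $W$ at the points $j2^{-N}$. The corresponding function $\Phi^N$ is smooth in $(x,r)$, and $\bar\Phi^N\uparrow\bar\Phi$ as $N\to\infty$. Let $b,K$ refer to $\Phi^N$, and put $\bar K_s=EK(\beta X,s)$. Below, $r$ is small, $2^{-N}\le r^2$, and the constants do not depend on $N$ or on $\beta\in[1,2]$.

We need three estimates. First, Lemma 1(b) gives $\operatorname{tr}\bar K_s\le Cs^{-2}$ for $s\le1$.

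Second, divide $[0,1]$ into dyadic intervals of length $l\in[8r^2,16r^2)$. Within a ball of radius $r$, the increment over each interval has variance at most $4r^2\le l/2$. This gives $1/l$ orthonormal vectors $e$ with $\langle\bar K_re,e\rangle\ge1/2$. Hence $\operatorname{tr}\bar K_r^2\ge r^{-2}/64$.

Third, joint convexity and $K\le I$ give $|\partial_sb|^2\le\partial_s^2\Phi^N$. Since $\beta\bar K_s=E[b(\beta X,s)\otimes X]$, Bessel's inequality and convexity yield
$$\int_r^\infty\|\partial_s\bar K_s\|_{HS}^2\,ds\le E|\partial_r\Phi^N(\beta X,r)|\le\frac2r\bar\Phi^N(\beta,r/2)\le Cr^{-3}.$$

Let $F(y)=3y^2-2y^3$, so that $y^2\le F(y)\le3y$ on $[0,1]$ and $F'(y)=6(y-y^2)$. For a large constant $M$, the three estimates give
$$\frac1{128r^2}\le\operatorname{tr}F(\bar K_r)-\operatorname{tr}F(\bar K_{Mr})\le6\max_{r\le s\le Mr}\|\bar K_s-\bar K_s^2\|_{HS}\,(Mr\cdot Cr^{-3})^{1/2}.$$
So, for some $s\in[r,Mr]$,
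$$\operatorname{tr}(\bar K_s-\bar K_s^2)\ge\|\bar K_s-\bar K_s^2\|_{HS}^2\ge cr^{-2}.$$

Apply the middle inequality in (2) to each coordinate of $b(\beta X,s)$. It gives $E|b|^2\le\frac{\beta^2}2(\operatorname{tr}\bar K_s+\operatorname{tr}\bar K_s^2)$. Hence
$$\mathcal D^N(\beta,s):=E(\operatorname{tr}K-|b|^2)\ge\frac{\beta^2}2\operatorname{tr}(\bar K_s-\bar K_s^2)-(\beta^2-1)\operatorname{tr}\bar K_s.$$
We can therefore fix $\beta>1$, independently of $r$ and $N$, so close to 1 that $\mathcal D^N(\beta,s)\ge c'r^{-2}$.

In dimension $d$, the standard Gaussian mass of a dilated set $\theta B$ is proportional to $\theta^d\int_Be^{-\theta^2|z|^2/2}dz$. So the derivative of $\theta\mapsto\Phi^N(\theta x,\theta s)$ at 1 is $E_{x,s}|z|^2-d=|b|^2-\operatorname{tr}K$. By convexity, for all $\theta,\beta,s>0$,
$$\bar\Phi^N(\theta\beta,\theta s)\ge\bar\Phi^N(\beta,s)+(1-\theta)\mathcal D^N(\beta,s).\tag{15}$$
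Take $\theta=1/\beta$ and let $N\to\infty$. The convergence is uniform for $s\in[r,Mr]$ by Dini's theorem. Thus, for some $s$ in this interval,
$$\bar\Phi(1,s/\beta)\ge\bar\Phi(\beta,s)+c''r^{-2}.$$
Multiply by $s^2\ge r^2$ and let $r\to0$. We obtain $\beta^2\Lambda(1)\ge\Lambda(\beta)+c''$, so $\psi(\beta)<\psi(1)$. $\Box$

**Theorem 3.** *Let $\mu_0,\mu_1$ be Gaussian on $(C[0,1],\|\cdot\|_\infty)$ with triangular covariances. Assume that $m_i,u_i,v_i\in C^1$, $v_i>0$ and $\sigma_i^2=v_iu_i'-u_iv_i'>0$. Assume also that either both $u_i(0)$ are positive, or both vanish and $m_0(0)=m_1(0)$. Put*
$$A_i=\int_0^1\sigma_i^2\Big[\psi\Big(\frac{\sigma_i}{\sigma_{1-i}}\Big)-\psi(1)\Big]dt,\qquad i=0,1.$$

**a)** *If $\sigma_0\equiv\sigma_1$, the $k$-NN rule is consistent.*

**b)** *Otherwise $L^*=0$, and $P\{g_n(X)\ne Y\mid Y=i\}$ tends to $0$ if $A_i>0$ and to $1$ if $A_i<0$. So the rule is consistent if $\min(A_0,A_1)>0$ and inconsistent if $\min(A_0,A_1)<0$.*

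**c)** *In particular, let $\sigma_1=\theta\sigma_0$ with $\theta>1$ constant. Then $EL_n\to1-p$ if $\theta<\theta^*$, and $EL_n\to0$ if $\theta>\theta^*$.*

**Proof:** **a)** The centered processes solve $d\xi=(v_i'/v_i)\xi\,dt+\sigma_i\,dW$, and their initial laws are equivalent. By Girsanov's theorem the processes are equivalent, so Theorem 2 applies.

**b)** The quadratic variation separates the populations, so $L^*=0$. Let $X$ have law $\mu_i$. We claim that, for $j=0,1$,
$$-r^2\log\mu_j(B(X,r))\to a_{ij}:=\int_0^1\sigma_i^2\,\psi(\sigma_i/\sigma_j)\,dt\quad\text{in probability.}\tag{16}$$

Use the time $s=u_j(t)/v_j(t)\in[s_0,s_1]$, so that $ds=\sigma_j^2v_j^{-2}dt$. Put $w=1/v_j$, $\beta=\sigma_i/\sigma_j$ and
$$F_r(y)=-\log P\{|W'-y|\le rw\text{ on }[s_0,s_1]\}.$$
Then $-\log\mu_j(B(X,r))=F_r((X-m_j)/v_j)$. By Itô's formula, $(X-m_j)/v_j=\xi+g$, where $\xi(s)=\int_{s_0}^s\beta\,dW$ for a Brownian motion $W$. The random function $g$ is of class $C^1$, and $g(s_0)=0$ if $s_0=0$. So $g$ lies in the Cameron–Martin space of $W'$ on $[s_0,s_1]$.

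The function $F_r$ is the function $\Phi$ of Lemma 1 for a weighted supremum norm. The bound $|b|^2\le2\Phi$ says that $\sqrt{2F_r}$ is 1-Lipschitz along the Cameron–Martin space. Removing $g$ therefore changes $\sqrt{2F_r}$ by at most $|g|$. Also $\operatorname{Var}\sqrt{2F_r(\xi)}\le\max\beta^2$ by (2). So (16) follows once we show that
$$r^2EF_r(\xi)\to\int_{s_0}^{s_1}\Lambda(\beta)w^{-2}ds=a_{ij}.$$

The mean $EF_r(\xi)$ is nonincreasing in the function $w$. It is nondecreasing in the function $\beta$ by Jensen's inequality, since increasing $\beta$ amounts to adding an independent centered process. As $\Lambda$ is continuous, it suffices to treat positive step functions $\beta$ and $w$.

Apply the Markov property at the partition points. Taking the supremum over the starting point on each piece gives a lower bound for $F_r(\xi)$. Requiring $|W'-\xi|\le\delta r$ at all partition points, with $\delta<\min w$, gives an upper bound. The requirement at $s_0$ contributes only $O(\log(1/r))$. By Lv's theorem, both bounds multiplied by $r^2$ converge in $L^1$ to the stated integral. This proves (16).

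Now take $r^2=(a_{i0}+a_{i1})/(2\omega)$, with $\omega=\log(n/k)$. Given $X$, the expected number of training points with label $j$ in $B(X,r)$ is
$$k\exp\Big\{\omega\Big(1-\frac{2a_{ij}}{a_{i0}+a_{i1}}+o_P(1)\Big)\Big\}.$$
Suppose $a_{i0}\ne a_{i1}$. With probability tending to one, the population with the smaller $a_{ij}$ has more than $k$ points in the ball, and the other has fewer than $k/2$. So the former wins the vote. Finally, $a_{i,1-i}-a_{ii}=A_i$.

**c)** By Lemma 2, $A_0>0$, and $A_1$ has the sign of $\theta-\theta^*$. $\Box$

### 3.2 An equivalent alternative that is not triangular

Write $W=\sum_{j\ge1}\zeta_je_j$, where the $e_j$ are the integrated Haar functions in their natural order and the $\zeta_j$ are independent standard normal variables.

**Theorem 4.** *On $(C[0,1],\|\cdot\|_\infty)$, let $\mu_0$ be Wiener measure and let $\mu_1$ be the law of $\sum_j(1+j^{-2/3})^{1/2}\zeta_je_j$. These measures are equivalent. Nevertheless, $EL_n\to1-p>L^*$ for every $p$ and every sequence with $k\to\infty$ and $k/n\to0$.*

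**Proof:** Here $T$ is diagonal, with entries $\tau_j=1/(1+j^{2/3})$. They are square summable, so the measures are equivalent. Since $\lambda$ is essentially unbounded above, $L^*<1-p$. By Theorem 1(a), it suffices to prove that $\kappa(r)\to-\infty$.

We use the polygonal approximation from the proof of Lemma 2, which is spanned by $e_1,\dots,e_{2^N}$. Subscripts $jj$ denote diagonal entries in this basis. Apply (15) with $\beta=1$ and a fixed $\theta\in(1,\theta^*)$. Since $\psi(\theta)<\psi(1)$,
$$\operatorname{tr}\Delta_r^N=\mathcal D^N(1,r)\ge c_0r^{-2}$$
for all small $r$ and all $N\ge N(r)$.

Let $d\in[r^{-5/2},2r^{-5/2})$ be a power of two, and put $W^{>}=\sum_{j>d}\zeta_je_j$. This process consists of $d$ Brownian bridges of length $1/d$, so $\|W^>\|_\infty=O_P(\sqrt{(\log d)/d})=o_P(r)$. Fix $M>0$. Integration by parts and convexity, as in Lemma 1(b), and then (4), give
$$M\sum_{d<j\le2^N}EK^N_{jj}\le E\Phi(W+MW^>,r)\le\varphi(r/3)+EJ(W,r/3)^2+EJ(MW^>,r/3)^2.$$
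The first two terms on the right are at most $Cr^{-2}$, with $C$ independent of $M$. The last one is $O(M^2)$, because $J(MW^>,r/3)$ is $M$-Lipschitz along $H$ and vanishes with probability tending to one.

Choose $M$ large and use $\Delta^N_r\le EK^N$. For small $r$ and $N\ge N(r)$ we get
$$\sum_{j\le d}(\Delta_r^N)_{jj}\ge c_0r^{-2}/2.$$
As $N\to\infty$, $K^N_{jj}\to K_{jj}$ boundedly and $\langle b^N,e_j\rangle\to\langle b,e_j\rangle$ a.s. By Fatou's lemma the same lower bound holds for $\Delta_r$. Since $\Delta_r\ge0$,
$$\kappa(r)\le-\tfrac14c_0r^{-2}\tau_d\le-cr^{-1/3}\to-\infty.\qquad\Box$$

**Remark 3 (On what is left open).** Theorem 3 does not decide the critical case $\min(A_0,A_1)=0$ with $\sigma_0\not\equiv\sigma_1$, and we have not computed $\theta^*$. Nor do we decide whether (R) can be dropped from Theorem 1, or condition 3 from Theorem 2.
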